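# The Worst-Case Price of Fixed Entrywise Weight Budgets in 3-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent Rademacher bound for three-layer ReLU networks gives every middle-layer weight its own budget. Its capacity term is the product of the Euclidean norms of the three layers' budgets. To yield a generalization guarantee, the budgets must be chosen before the data are seen. We determine what this costs, for scalar outputs, zero-centered budgets and input dimension at least five. The best budgets, of any width, that represent every width-$h$ network with unit product of Frobenius norms have capacity $\Theta(h^{1/4})$. If a list of $N$ choices is allowed, the answer is $\Theta(1+\min\{h^{1/4},h/\sqrt{\ln N}\})$. For two layers it is a constant. The lower bound rests on a construction that forces a prescribed bipartite graph into the wiring of every network, however wide, that computes a given function with moderate path norm. If the target networks may have a polynomially wider first layer, the factor $h^{1/4}$ is needed even to classify 99.9% of a polynomial-size sample with inverse-polynomial margin.

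## 1 Introduction and Related Work

Neyshabur et al. (2018) bounded the Rademacher complexity of two-layer networks in which each hidden unit has a norm budget. Singh, Golatkar and Verma (2024) carried this approach to three layers by adding a budget for each entry of the middle matrix. They evaluated the bound on trained networks and reported that it falls as the width grows.

Such a bound concerns a class fixed in advance, so the budgets cannot simply be read off the trained weights. One remedy is a union bound over a list of budgets, as in Neyshabur et al. Another is over-parameterization: rewrite the trained network as a wider one that obeys universal budgets. For two layers the second remedy costs a factor of two, because heavy units can be split into light ones.

We find the worst-case limit of both remedies for three layers, even when they are combined. For networks of width $h$, widening helps until the width is about $h^{3/2}$, and then stalls at a loss of order $h^{1/4}$. A list of $\exp(h^{3/2})$ budgets improves this by at most a constant factor. The loss comes from the final Cauchy–Schwarz step in the argument of Singh et al., and it disappears if that step is omitted.

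Earlier lower bounds, such as those of Bartlett et al. (2017) and Lei and Xie (2026), concern the Rademacher complexity of a given class. Here we must rule out every way of rewriting a family of functions as wider three-layer networks. We know of no earlier bound for this problem. Appendix A.1 discusses the closest work.

## 2 Fixed Budgets for Three-Layer ReLU Networks

A *network* is a map
$$f(\mathbf x)=\mathbf w^\top[\mathbf V[\mathbf U\mathbf x]_+]_+,\qquad \mathbf U\in\mathbb R^{h_1\times d},\quad \mathbf V\in\mathbb R^{h_2\times h_1},\quad \mathbf w\in\mathbb R^{h_2}.$$
Its margin on an example $(\mathbf x,y)$, with $y=\pm1$, is $yf(\mathbf x)$. Let $\mathbf u_i$ be the rows of $\mathbf U$. The *path weights* of the network are the numbers $|w_j||v_{ji}|\|\mathbf u_i\|$. Their sum $P$, the path norm, is at most $F=\|\mathbf w\|\|\mathbf V\|_F\|\mathbf U\|_F$. Throughout, $c$, $C$ and all implied constants are positive and absolute.

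### 2.1 The Bound Under Investigation

Singh et al. impose the constraints
$$|w_j|\le\delta_j,\qquad |v_{ji}-v^0_{ji}|\le\beta_{ji},\qquad \|\mathbf u_i-\mathbf u_i^0\|\le\alpha_i .$$
Let $\mathbf X\in\mathbb R^{d\times m}$ be the data, and let $\mathcal R_S$ be the Rademacher complexity of this class under the ramp loss at margin $\gamma$. Their Theorem 1 bounds $\mathcal R_S$ by a constant times $\|\delta\|\|\beta\|_F(\|\alpha\|\|\mathbf X\|_F+\|\mathbf U^0\mathbf X\|_F)/(\gamma m)$.

This needs a correction when $\mathbf V^0\ne0$. Take $\mathbf X=\mathbf U^0=\mathbf V^0=\mathbf I_m$, $\alpha=0$, $\beta=0$ and $\delta_j=\gamma$. Each loss can independently be $0$ or $1$, so $\mathcal R_S=1/2$, while the claimed bound is $0$. With $\bar\beta_{ji}=\beta_{ji}+|v^0_{ji}|$, a correct version is
$$\begin{aligned}\mathcal R_S&\le\frac4{\gamma m}\sum_{j,i}\delta_j\bar\beta_{ji}\big(\alpha_i\|\mathbf X\|_F+\|\mathbf u_i^0\mathbf X\|\big)\\&\le\frac4{\gamma m}\|\delta\|\|\bar\beta\|_F\big(\|\alpha\|\|\mathbf X\|_F+\|\mathbf U^0\mathbf X\|_F\big).\end{aligned}\tag{1}$$
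The first line is standard layer peeling. Contraction (Ledoux and Talagrand, 1991) costs $1/\gamma$ for the loss and $2$ for each ReLU layer, and the bracket bounds the Rademacher sum of the $i$-th linear unit. The second line is Cauchy–Schwarz.

We call the class with $\mathbf U^0=0$ and $\mathbf V^0=0$ a *box*. Its *capacity* is $\|\delta\|\|\beta\|_F\|\alpha\|$. Its path weights are $\delta_j\beta_{ji}\alpha_i$, and their sum is at most its capacity.

Lower bounds for boxes transfer to other initializations. The general class lies in the box with budgets $(\delta_j,\bar\beta_{ji},\alpha_i+\|\mathbf u_i^0\|)$. If $\mathbf X\mathbf X^\top\succeq\lambda m\mathbf I$, the second line of (1) is at least $4\sqrt\lambda/(\gamma\sqrt m)$ times the capacity of that box.

### 2.2 Matching Bounds on Capacity

A list of boxes *covers width $h$* if every function computed by a network with $h_1,h_2\le h$ and $F\le1$ is also computed by a network in one of the boxes. Let $\rho(h,N)$ be the infimum of the largest capacity in a covering list of $N$ boxes of arbitrary finite widths. Let $\rho_W(h)$ be the same quantity for a single box with hidden widths at most $W$.

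For two layers, splitting unit $j$ into $\lceil h|w_j|\|\mathbf u_j\|\rceil$ copies shows that one box suffices. It has $2h$ units, all budgets equal to $h^{-1/2}$, and $\|\delta\|\|\alpha\|=2$.

For three layers the obstruction is the wiring. Identify a bipartite graph $G\subseteq[n]\times[n]$ with its $0/1$ matrix. A *labeling* gives some second-layer units a label $t(j)\in[n]$ and some first-layer units a label $l(i)\in[n]$. Let $A_{tl}$ be the total path weight of the pairs with $t(j)=t$ and $l(i)=l$. A network or box *carries* $G$ if some labeling has $A_{tl}\ge1/8$ on at least three quarters of the edges of $G$. A box carries every graph that one of its networks carries.

We state two lemmas and then the theorems that follow from them. All proofs are in the Appendix.

**Lemma 1.** *There is a constant $C_1$ such that the following hold for all large $n$ and every nonempty $G\subseteq[n]\times[n]$.*

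*(a) There is a network $f_G$ on $\mathbb R^5$ with $h_1,h_2\le8n$ and $F\le C_1n\sqrt{|G|}$, such that every network with $P\le n^2/100$ that computes the same function carries $G$.*

*(b) Let $\gamma=n^{-65}/4$. There is a sample $S_G$ of $m\le14n^{22}$ points of norm at most $2$ in $\mathbb R^4$, with $\mathbf X\mathbf X^\top\succeq cm\mathbf I$, that has two properties. Some network with $h_2=3n+1$, $h_1\le2n^{17}$ and $F\le C_1n\sqrt{|G|}$ has margin $\gamma$ on all of $S_G$. Every network with $P\le n^2/100$ that has margin at least $\gamma$ on 99.9% of $S_G$ carries $G$.*

**Lemma 2.** *There is $c_0\in(0,1/100]$ such that the following holds for all large $n$ and $p\le1$. Consider a list of boxes of capacity at most $c_0n^2$, and suppose that either*

*(i) $p\ge n^{-1/2}$ and the list has at most $\exp(pn^2)$ boxes, or*

*(ii) the list is one box of widths at most $W$, where $W\ge n$ and $p=2W\ln(n+1)/n^2$.*

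*Then some nonempty $G$ with $|G|\le2pn^2$ is carried by no box in the list.*

**Theorem 1.** *Let $d\ge5$ and $h\ge2$. For every $N\ge1$, reading $h/0$ as $\infty$,*
$$\rho(h,N)=\Theta\Big(1+\min\Big\{h^{1/4},\ \frac h{\sqrt{\ln N}}\Big\}\Big).$$
*For every $W\ge6h$,*
$$c\Big(h^{1/4}+\frac h{\sqrt{W\ln h}}\Big)\le\rho_W(h)\le C\Big(h^{1/4}+\frac h{\sqrt W}\Big).$$
*In contrast, a single box whose path weights sum to $8$ covers width $h$.*

So, for budgets fixed in advance, using the first line of (1) instead of the second gains a factor of order exactly $h^{1/4}$, even after the budgets and widths are optimized for each line. There is no further gain in the Rademacher complexity of the networks themselves. A covering box contains every $\pm[\langle\mathbf u,\mathbf x\rangle]_+$ with $\|\mathbf u\|\le1$, and these functions already have complexity of order $\|\mathbf X\|_F/m$.

Theorem 1 also identifies the best union bound. For unit inputs, margin one and width-$h$ networks with $F\le R$, a list of $N$ boxes gives a generalization term of order $(R\rho(h,N)+\sqrt{\ln N})/\sqrt m$. For $R\ge1$, its minimum over $N$ is of order
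$$\frac{R+\min\{Rh^{1/4},\sqrt{Rh}\}}{\sqrt m},$$
attained at $N=1$ or $N=\lceil e^{Rh}\rceil$. The dependence on $h$ belongs to the method, since the Frobenius ball itself has width-free complexity (Neyshabur et al., 2015; Golowich et al., 2018).

A learner only needs to fit its sample, which is weaker than reproducing a function exactly. The fourth root persists under this weaker demand.

**Theorem 2.** *For every large $n$ there are a number $R=n^{O(1)}$ and a family of samples in $\mathbb R^4$, each of size $m=n^{O(1)}$ with $\|\mathbf x\|\le2$ and $\mathbf X\mathbf X^\top\succeq cm\mathbf I$, such that:*

*(a) Each sample is classified with margin $1$ by a network with $h_2=3n+1$, $h_1=n^{O(1)}$ and $F\le R$. One box of capacity at most $Cn^{1/4}R$ represents all these classifiers.*

*(b) Suppose a list of at most $\exp(n^{3/2})$ boxes, of any widths, contains for each sample a network with margin at least $1$ on 99.9% of it. Then some box in the list has capacity at least $cn^{1/4}R$.*

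## 3 Conclusion and Future Work

Over-parameterization makes fixed budgets essentially free for two layers. For three layers it lowers their worst-case price to the fourth root of the width and no further, because a function can dictate the wiring of the networks that compute it.

These are worst-case results and do not describe the networks found by SGD. The polynomials in Theorem 2 have large degrees, which we have not optimized. We leave open the factor $\sqrt{\ln h}$ in the bounds on $\rho_W$, a version of Theorem 2 with equal hidden widths, and the exponent at greater depth.

## A Appendix

### A.1 Related Work

Ongie et al. (2019) and Parkinson et al. (2024) prove norm lower bounds against two-layer networks of unlimited width. At greater depth, Ongie and Parhi (2026) show that the unit ball of the weight-decay cost is nonconvex when the input and output dimensions are at least two. These works concern the cost of individual functions. Here each function is cheap, and the cost comes from serving all of them with the same budgets.

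Rolnick and Kording (2020) and Phuong and Lampert (2020) recover weights from the bends of second-layer boundaries, under genericity assumptions. Lemma 1(a) uses the same geometric signal, but the competing network may be degenerate and arbitrarily wide. Our test for a bend uses the familiar fact that a ReLU is a linear function plus an even one (see Bach, 2017).

Lemma 2 is a weighted relative of lower bounds for universal graphs (see Alon and Capalbo, 2008), in which the host has unlimited size and vertices may be split. Sampling vertices to control partitions is an idea from property testing (Goldreich et al., 1998). Our upper bounds adapt the unfolding of networks into trees (Neyshabur et al., 2015; E and Wojtowytsch, 2020) and the rounding of budgets in Neyshabur et al. (2018).

### A.2 Proof for Lemma 1

Put $L=n^9$, $\Lambda=n^{11}$ and $\theta=n^{-17}$. Define
$$\psi(v)=[v]_+-2[v-1]_++[v-2]_+,\qquad \pi_k(a)=\frac1k[a]_++\frac2k\sum_{r=1}^{k-1}\Big[a-\frac rk\Big]_+ .$$
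The hat $\psi$ vanishes outside $(0,2)$ and has $\psi(1)=1$. The convex function $\pi_k$ interpolates $a^2$ at $0,1/k,\dots,1$.

Write inputs as $(x_0,\mathbf a,x',x'')$. We work at $x_0=1$, so constants are supplied by $x_0$. The last two coordinates of a weight vector $\mathbf u$ are $u'$ and $u''$.

- In part (a), let $\mathbf a\in\mathbb R^2$, $\pi(\mathbf a)=\pi_n(a_1)+\pi_n(a_2)$, $K=n^2$ and $T=1$.
- In part (b), let $\mathbf a\in\mathbb R$, $K=n^{17}$, $\pi=\pi_K$ and $T=n^3$.

**Base points.** We choose $\mathbf b_k=(1,\mathbf a_k,\pi(\mathbf a_k),0)$ for $k\in[K]$, and $\sigma\in(0,1]$, so that
$$\text{for every }\mathbf u,\quad|\langle\mathbf u,\mathbf b_k\rangle|<\sigma|u'|\ \text{ for at most three }k.\tag2$$

In (a), choose one $\mathbf a_k$ in each open cell of the $n\times n$ grid on $[0,1]^2$, in turn. The lifted points over a cell span a three-dimensional subspace. Since the slopes of $\pi_n$ strictly increase, this subspace contains no lifted point over another open cell. It is therefore not contained in the span of three or fewer earlier points, and a generic choice avoids all those spans. Any four $\mathbf b_k$ then form a basis of $\{x''=0\}$, which gives (2) for some $\sigma$.

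In (b), take $\mathbf a_k=k/K$. Then $\langle\mathbf u,\mathbf b_k\rangle$ is a quadratic in $k/K$ with leading coefficient $u'$. The second divided difference at any three nodes gives $|u'|\le2K^2\max|\langle\mathbf u,\mathbf b_k\rangle|$, with the maximum over those nodes. So $\sigma=1/(2K^2)$ works.

Set $\varepsilon=\sigma\theta/(2\Lambda)$ and use the coordinates
$$s=(x'-\pi(\mathbf a))/\varepsilon,\qquad z=x''/\varepsilon .$$
*Patch $k$* is the square where $\mathbf a=\mathbf a_k$ and $0\le s,z\le\Lambda$. In (b), $\varepsilon/T=\gamma$.

**The target networks.** For (a), let
$$f_G=\varepsilon\sum_{t=1}^n\Big[s-tL+\sum_lG_{tl}\,\psi(z-3l)\Big]_+ .$$
For (b), let $Z_l=[2T(l-1),2Tl]$ and $\phi_l(z)=\sum_{r=T(l-1)}^{Tl-1}\psi(z-2r)$. Thus $\phi_l$ is $1$ at the odd integers of $Z_l$ and $0$ at all other integers. Let
$$g_G=\frac\varepsilon T\Big(2\sum_{t=1}^n\psi\Big(T(s-tL)+\sum_lG_{tl}\,\phi_l(z)\Big)-1\Big).$$

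In both formulas, move the prefactor inside the ReLUs. This gives networks of the stated widths, with output weights and first-layer norms $O(1)$. Apart from one constant unit in $g_G$, each second-layer unit belongs to a row $t$. It receives $x'-\pi(\mathbf a)$ and a bounded constant. For each edge in row $t$, it also receives $3T$ of the $3nT$ units that form the hats, with coefficients of size at most $2/T$. The function $\pi$ uses $Q$ units with coefficients $O(1/Q)$, where $Q=2n$ in (a) and $Q=K$ in (b).

Divide the incoming weights of those $Q$ units by $\sqrt Q$, and those of the hat units by $\sqrt{nT}$. Multiply their outgoing weights by the same factors. Then $\|\mathbf U\|_F=O(1)$, $\|\mathbf V\|_F^2=O(n+n|G|)$ and $\|\mathbf w\|^2=O(n)$. Hence $F=O(n\sqrt{|G|})$.

**An arbitrary network on a patch.** Take any network $f$ with $P\le n^2/100$. Put $B_j=\sum_i|v_{ji}|\|\mathbf u_i\|$, so that $\sum_j|w_j|B_j=P$. On patch $k$,
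$$\frac f\varepsilon=\sum_jw_j[q_j]_+,\qquad q_j=\sum_iv_{ji}[\ell_i]_+,\qquad \ell_i=\frac{\langle\mathbf u_i,\mathbf b_k\rangle}\varepsilon+u_i's+u_i''z,$$
and $q_j$ is $B_j$-Lipschitz.

Call unit $i$ *oblique* on the patch if $\ell_i$ has a zero there and $|u_i'|>\theta\|\mathbf u_i\|$. In that case $|\langle\mathbf u_i,\mathbf b_k\rangle|\le2\varepsilon\Lambda\|\mathbf u_i\|<\sigma|u_i'|$. By (2), a unit is oblique on at most three patches. Writing $O_k$ for the total path weight through the units oblique on patch $k$, we get
$$\sum_kO_k\le3P.\tag3$$

Let $\kappa_j=\sum v_{ji}u_i'$, summed over the $i$ with $\ell_i>0$ throughout the patch. Let $\eta_j=\sum|v_{ji}||u_i'|$, summed over the $i$ for which $\ell_i$ has a zero on the patch. Then $|\kappa_j|\le B_j$, and
$$q_j-\kappa_js\ \text{ is $\eta_j$-Lipschitz in }s,\qquad\sum_j|w_j|\eta_j\le O_k+\theta P.\tag4$$

**Part (a).** Suppose $f=f_G$. By (3), we can fix a patch with $O_k\le0.03$. The directions $\mathbf g_1=(-1,0)$, $\mathbf g_2=(0,1)$ and $\mathbf g_3=(1,-1)$ in the $(s,z)$ plane sum to zero. At the grid point $\mathbf y_{tl}=(tL,3l)$, define a linear functional on continuous piecewise linear functions by
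$$\Gamma_{tl}(\varphi)=\lim_{\tau\downarrow0}\frac1\tau\sum_{r=1}^3\big(\varphi(\mathbf y_{tl}+\tau\mathbf g_r)-\varphi(\mathbf y_{tl}-\tau\mathbf g_r)\big).$$
It has four properties.

1. It vanishes on $\ell$ and on $[\ell]_+$ for every affine $\ell$, because $[v]_+-[-v]_+=v$. Hence $\Gamma_{tl}(q_j)=0$, and $\Gamma_{tl}([q_j]_+)=0$ unless $q_j(\mathbf y_{tl})=0$.

2. Pairing the points with equal $z$ shows that $|\Gamma_{tl}(\varphi)|$ is at most four times the Lipschitz constant of $\varphi$ in $s$.

3. Near $\mathbf y_{tl}$, the function $q_j$ is an affine function $\ell$ plus the terms $v_{ji}[\ell_i]_+$ with $\ell_i(\mathbf y_{tl})=0$. Comparing $[q_j]_+$ with $[\ell]_+$ and using $\sum_r\|\mathbf g_r\|\le4$ gives
$$|\Gamma_{tl}([q_j]_+)|\le4\sum_{i:\,\ell_i(\mathbf y_{tl})=0}|v_{ji}|\|\nabla\ell_i\| .$$

4. $\Gamma_{tl}(f_G/\varepsilon)=G_{tl}$. By property 1, only the $t$-th summand matters. Locally it equals $[s-tL+G_{tl}[z-3l]_+]_+$. Its slopes are $0,G_{tl},1$ along the $\mathbf g_r$, and $1,0,0$ along the $-\mathbf g_r$.

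Call $j$ *steep* if $|\kappa_j|>\eta_j+n^{-4}B_j$. A steep $q_j$ cannot vanish at grid points in two different rows. Indeed, changing the row changes $q_j$ by more than $n^{-4}B_jL=n^5B_j$, while changing the column changes it by at most $3nB_j$. Label a steep unit by the row in which it vanishes at a grid point, if there is one. By property 2 and (4), the units that are not steep contribute at most $8O_k+8\theta P+4n^{-4}P$ to $|\Gamma_{tl}(f/\varepsilon)|$.

If $\ell_i$ vanishes at grid points in exactly one column, label $i$ by that column. If it vanishes at grid points in two columns, then $3|u_i''|\le\Lambda|u_i'|$. Such a unit is either oblique or has $\|\nabla\ell_i\|\le\Lambda\theta\|\mathbf u_i\|$. By properties 1 and 3, the steep units therefore contribute at most $4A_{tl}+4O_k+4\Lambda\theta P$.

For every edge, property 4 now gives
$$1\le4A_{tl}+12O_k+O(n^{-2})\le4A_{tl}+\tfrac12 .$$
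Thus $A_{tl}\ge1/8$.

**Part (b).** For each patch $k$, each edge $(t,l)$ and each of the $T$ odd integers $z\in Z_l$, form a *gadget* of six points
$$(tL+\xi/T,\ z+\zeta),\qquad\xi\in\{0,1\},\quad\zeta\in\{-1,0,1\}.$$
A point has class $+1$ if $\xi+z+\zeta$ is odd, and $-1$ otherwise. The sample $S_G$ lists all gadgets, with repetition of shared points. It also has $2KT|G|$ copies of each of
$$(1,0,0,0),\quad(1,1,0,0),\quad(1,0,-1,0),\quad(1,0,0,-1),$$
all in class $-1$. These four vectors are independent, so $\mathbf X\mathbf X^\top\succeq cm\mathbf I$, where $m=14KT|G|$.

On the four extra points, every hat in the outer sum of $g_G$ vanishes. On a gadget of row $t$, only the $t$-th can be nonzero. It equals $1$ in class $+1$ and $0$ in class $-1$. Hence $g_G$ has margin $\gamma$ on $S_G$.

Suppose $f$ has margin at least $\gamma$ on 99.9% of $S_G$. Call a gadget *intact* if this holds at all six of its points. Call an edge *good* on a patch if at least half of its gadgets there are intact. At most 1.4% of the gadgets are not intact, so at most 2.8% of the patch–edge pairs are not good. Hence, on at least 88% of the patches, at least three quarters of the edges are good. By (3), one of these patches has $O_k\le6P/K$. Fix it.

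By (4), the function
$$\tilde f(s,z)=\sum_jw_j[\kappa_js+q_j(0,z)]_+$$
differs from $f/\varepsilon$ on the patch by at most $\Lambda(O_k+\theta P)\le1/(2T)$. So $\tilde f$ has margin at least $1/(2T)$ on intact gadgets.

Now call $j$ steep if $|\kappa_j|>n^{-4}B_j$. Label a steep unit $t$ if $\kappa_js+q_j(0,z)$ has a zero in the strip $[tL,tL+1/T]\times[0,2n^4]$. Zeros in two strips would give $n^{-4}B_j(L-1)<2n^4B_j$, which is false, so the label is unique. Label a first-layer unit $l$ if $z\mapsto[\ell_i(0,z)]_+$ has its breakpoint in the interior of $Z_l$.

Fix a good edge $(t,l)$. Let $\Delta^2$ be the centered second difference in $z$ with step one, and set
$$\chi_j(z)=[\kappa_j(tL+1/T)+q_j(0,z)]_+-[\kappa_jtL+q_j(0,z)]_+,\qquad D_j=\sum_{\text{odd }z\in Z_l}|\Delta^2\chi_j(z)| .$$
The classes alternate within a gadget, so $\sum_jw_j\Delta^2\chi_j(z)\ge4/T$ at the center $z$ of each intact gadget. Therefore
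$$\sum_j|w_j|D_j\ge2.\tag5$$

The value $\chi_j(z)$ is a monotone function of $q_j(0,z)$, with range in an interval of length $|\kappa_j|/T$. There are four cases.

- If $j$ is not steep, then $D_j\le2|\kappa_j|\le n^{-3}B_j$.
- If $j$ is steep and not labeled $t$, then $\chi_j$ is constant on $Z_l$, and $D_j=0$.
- If $j$ is labeled $t$ and $q_j(0,\cdot)$ is monotone on the integers of $Z_l$, then so is $\chi_j$. Hence $D_j\le|\kappa_j|/T\le n^{-3}B_j$.
- In the remaining case we claim $D_j\le8\nu_j$, where $\nu_j=\sum|\Delta^2q_j(0,z)|$, summed over the integers interior to $Z_l$.

To prove the claim, note that the increments of $q_j(0,\cdot)$ take both signs, so each has modulus at most $\nu_j$. Let $g=[q_j(0,\cdot)+\text{const}]_+$. Then $\Delta^2g\ge-|\Delta^2q_j|$ pointwise, and $\sum\Delta^2g$ telescopes to at most $2\nu_j$. So $\sum|\Delta^2g|\le4\nu_j$. The claim follows because $\chi_j$ is a difference of two such functions.

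Finally, a first-layer unit not labeled $l$ is affine on $\{0\}\times Z_l$. One labeled $l$ has nonnegative second differences whose sum is at most $\|\mathbf u_i\|$. Thus $\nu_j\le\sum_{l(i)=l}|v_{ji}|\|\mathbf u_i\|$. Substituting in (5) gives $2\le n^{-3}P+8A_{tl}$, so $A_{tl}\ge1/8$ on every good edge. ∎

### A.3 Proof for Lemma 2

Let $G$ contain each edge independently with probability $p$. We use two published inequalities.

First, a Bernoulli variable $\xi$ with mean $p$ satisfies $\mathbb Ee^{\lambda(\xi-p)}\le e^{v\lambda^2/2}$ for all real $\lambda$, with $v=1/4$ by Hoeffding's lemma. For $p<1/2$, one may take
$$v=\frac{1-2p}{2\ln((1-p)/p)}$$
(Kearns and Saul, 1998; Berend and Kontorovich, 2013). Use the latter value when $p\le n^{-1/4}$ and the former otherwise. For all $p\ge n^{-1/2}$, this gives
$$v\ln(n+1)\le Cp^2n.\tag6$$

Second, let $Z=\max_{E\in\mathcal E}|G\cap E|$ for a fixed family $\mathcal E$ of edge sets. Deleting an edge lowers $Z$ by $0$ or $1$, and these decrements sum to at most $Z$. Such self-bounding functions satisfy $\mathbb Ee^{\lambda Z}\le\exp((e^\lambda-1)\mathbb EZ)$ for $\lambda\ge0$ (Boucheron et al., 2000). Taking $\lambda=12$ gives
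$$\mathbb EZ\le e^{-12}pn^2\quad\Longrightarrow\quad\Pr[Z\ge pn^2/4]\le e^{-2pn^2}.\tag7$$

**Case (i).** By the Chernoff bound, with probability at least $1/2$ all degrees of $G$ lie in $[pn/2,2pn]$. Call such a graph *typical*.

Fix a box. We may assume that $\delta$ and $\alpha$ are nonzero. Rescale without changing the path weights, so that $\|\delta\|=\|\alpha\|=1$ and $\|\beta\|_F\le c_0n^2$. Then $(\delta_j^2)$ and $(\alpha_i^2)$ are probability distributions on the two layers.

Call a labeling *light* if each label has probability at most $32/n$ in its layer. Let $Z$ be the largest number of edges of $G$ with $A_{tl}\ge1/8$ under a light labeling. In any labeling, at most $n/32$ labels in each layer exceed the threshold. In a typical graph these labels meet at most $pn^2/8\le|G|/4$ edges. Erasing them shows that
$$\text{if the box carries a typical }G,\text{ then }Z\ge|G|/2\ge pn^2/4.\tag8$$

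The box may have arbitrarily many labelings, so we bound $\mathbb EZ$ by sampling. Draw $j_1,\dots,j_n$ from $(\delta_j^2)$ and $i_1,\dots,i_n$ from $(\alpha_i^2)$, independently of each other and of $G$. Put
$$M_{ab}=\frac{\beta_{j_ai_b}}{\delta_{j_a}\alpha_{i_b}},\qquad\text{so that}\qquad\mathbb E\|M\|_F\le n\|\beta\|_F .$$

Fix $G$ and a light labeling. Give index $a$ the label $t'(a)=t(j_a)$ if that label is defined and at most $63$ other indices share it. Define $l'(b)$ in the same way. Given $j_a$ and $i_b$, both labeled, the two labels are retained independently. Each is retained with probability at least $1/2$, by Markov's inequality. Counting terms with an undefined label as zero, we obtain
$$\mathbb E\big[M_{ab}G_{t'(a)l'(b)}\big]\ge\frac14\sum_{(t,l)\in G}A_{tl}.$$
Consequently,
$$Z\le\frac{32}{n^2}\,\mathbb E_M\max_{t',l'}\sum_{a,b}M_{ab}G_{t'(a)l'(b)} .$$
Here the maximum runs over all pairs of partial maps $[n]\to[n]$ with fibers of size at most $64$. There are at most $(n+1)^{2n}$ such pairs.

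For fixed $M,t',l'$, the inner sum is a linear form in the entries of $G$. Its coefficients have sum at most $n\|M\|_F$ and Euclidean norm at most $64\|M\|_F$. By the maximal inequality for subgaussian variables and (6), the expectation of the maximum over $G$ is at most
$$pn\|M\|_F+64\|M\|_F\sqrt{4vn\ln(n+1)}\le Cpn\|M\|_F .$$
Hence $\mathbb EZ\le Cp\|\beta\|_F\le Cc_0pn^2$. For small $c_0$, (7) and (8) show that $G$ is typical and carried by the box with probability at most $e^{-2pn^2}$. Summing over the list gives at most $e^{-pn^2}<1/2$. So some typical graph is carried by no box.

**Case (ii).** With probability at least $1/2$, we have $pn^2/2\le|G|\le2pn^2$. The box has at most $(n+1)^{2W}=e^{pn^2}$ labelings. For each one, $\sum A_{tl}\le c_0n^2$, so the set $E=\{(t,l):A_{tl}\ge1/8\}$ has at most $8c_0n^2$ elements. Apply (7) to $Z=|G\cap E|$ and sum over the labelings. As before, some graph in the stated range of sizes is not carried. ∎

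### A.4 Proof of Theorem 1

**Lower bounds.** Covering a single unit-norm ReLU requires capacity at least $1$. This handles bounded $h$, so let $n=\lfloor h/8\rfloor$ be large. By restricting to five coordinates, we may assume $d=5$.

Suppose $N$ boxes of capacity at most $\rho$ cover width $h$. Put $p=\max\{n^{-1/2},(\ln N)/n^2\}$. If $p>1$, the bound $\rho\ge1$ suffices. Otherwise, multiply all output budgets by $R=C_1n^2\sqrt{2p}$. The boxes now represent $f_G$ for every nonempty $G$ with $|G|\le2pn^2$.

If $\rho R\le c_0n^2$, every network in these boxes has $P\le n^2/100$. By Lemma 1(a), each such $G$ is then carried by some box, contradicting Lemma 2(i). Therefore
$$\rho\ge\frac c{\sqrt p}=c\min\Big\{n^{1/4},\frac n{\sqrt{\ln N}}\Big\}.$$

For one box of widths at most $W$, repeat the argument with Lemma 2(ii) and $p=2W\ln(n+1)/n^2$. This gives $\rho_W(h)\ge ch/\sqrt{W\ln h}$. Also $\rho_W(h)\ge\rho(h,1)\ge ch^{1/4}$.

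**A normal form.** For the upper bounds, take a network with $F\le1$, $h_2\le h$ and $h_1\le H$, where $H\ge h$. Delete zero units. By homogeneity and Cauchy–Schwarz, we can arrange that $\|\mathbf U\|_F=1$, that the rows of $\mathbf V$ are unit vectors, and that $\sum_j|w_j|\le1$.

Replace second-layer unit $j$ by $\lceil h|w_j|\rceil$ copies that share its output weight equally. Replace first-layer unit $i$ by $k_i=\lceil H\|\mathbf u_i\|^2\rceil$ copies, dividing both its incoming and outgoing weights by $\sqrt{k_i}$. After padding with zeros, the hidden widths are $2H$ and $2h$, and
$$|w_j|\le1/h,\qquad\sum_iv_{ji}^2\le1,\qquad\|\mathbf u_i\|\le H^{-1/2}.$$

**One box.** Fix an integer $r\ge1$. The box has $2h$ second-layer units with $\delta_j=1/h$, and two kinds of first-layer units.

- There are $2H$ shared units with $\alpha_i=H^{-1/2}$. Each is joined to every second-layer unit with budget $r^{-1/2}$.
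- Each second-layer unit has $2r$ private units with $\alpha_i=(hr)^{-1/2}$. They are joined to it alone, with budget $(h/H)^{1/2}$.

Entries of the normal form with $|v_{ji}|\le r^{-1/2}$ use the shared units. Each row has fewer than $r$ other entries, and their absolute values sum to at most $\sqrt r$. Split each corresponding term $v_{ji}[\langle\mathbf u_i,\mathbf x\rangle]_+$ into $\lceil\sqrt r\,|v_{ji}|\rceil$ equal pieces. This gives at most $2r$ pieces per row. In each piece, the size of the coefficient times the norm of the weight vector is at most $(rH)^{-1/2}$, so the piece fits a private unit.

The box has $\|\delta\|^2=2/h$, $\|\alpha\|^2=6$ and $\|\beta\|_F^2=4h(H/r+rh/H)$. Its capacity is therefore at most
$$7\sqrt{H/r+rh/H}.\tag9$$
Taking $r=\lceil H/\sqrt h\rceil$ gives capacity at most $13h^{1/4}$, for every $H\ge h$.

When $H=h$, the widths of the box are at most $6hr$. Taking $r=\min\{\lceil\sqrt h\rceil,\lfloor W/(6h)\rfloor\}$ in (9) gives the upper bound on $\rho_W(h)$. The path weights of the box sum to $4(H+r)/\sqrt{rH}$, which is $8$ when $r=H$.

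**Many boxes.** For $N<4$, the single box suffices. Otherwise let $H=h$ and $k=\min\{4h^2,\lfloor\log_4N\rfloor\}$. Fix a partition of the $4h^2$ middle entries of the normal form into $k$ blocks, each of size at most $8h^2/k$. For block $b$, put
$$m_b=1+\Big\lfloor\frac k{2h}\max_{(j,i)\in b}v_{ji}^2\Big\rfloor .$$
Since $\|\mathbf V\|_F^2\le2h$, these positive integers sum to at most $2k$. There are at most $\binom{2k}k\le N$ such sequences.

For each sequence, take the box with $\delta_j=1/h$, $\alpha_i=h^{-1/2}$ and $\beta_{ji}^2=2hm_b/k$ on block $b$. These boxes contain every normal form. Each has $\|\beta\|_F^2\le32h^3/k$, so its capacity is at most $12h/\sqrt k=O(1+h/\sqrt{\ln N})$. ∎

### A.5 Proof of Theorem 2

Take the samples $S_G$ with $1\le|G|\le2n^{3/2}$, and let $R=\sqrt2\,C_1n^{7/4}/\gamma$. The networks $g_G/\gamma$ have margin $1$ and $F\le R$. Take the box in (9) with $h=3n+1$, $H=2n^{17}$ and $r=\lceil H/\sqrt h\rceil$, and multiply its output budgets by $R$. It represents all these networks, which proves (a).

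For (b), suppose every box in the list has capacity at most $c_0n^2/\gamma$. Multiply the output budgets by $\gamma$. For each $G$, some box then contains a network with $P\le n^2/100$ and margin at least $\gamma$ on 99.9% of $S_G$. By Lemma 1(b), that box carries $G$. This contradicts Lemma 2(i) with $p=n^{-1/2}$. So some box has capacity greater than $c_0n^2/\gamma=cn^{1/4}R$. ∎
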